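# Sharp Coherence Estimates Between Reordered Hadamard Matrices and Daubechies Wavelets

Claude

*Autonomous unpublished manuscript*

## Abstract

With Fourier sampling, a smoother wavelet makes the coherence decay faster below the block diagonal. The known estimates for Hadamard sampling show no such gain: their decay exponent is $1$, however many vanishing moments the wavelet has. These estimates use the sequency or Paley ordering of the Walsh functions.

We determine what is possible when every ordering is allowed. Fix a periodic or boundary Daubechies basis on $[0,1]$ with $\nu\geqslant2$ vanishing moments. We identify an exponent $\gamma$ with the following property. An ordering for which the coherence between wavelet scale $j$ and the rows after number $2^k$ is $O(2^{-j}\omega_{k-j})$, uniformly in $k\geqslant j$, exists if and only if $\sum_i 2^{-i}\omega_i^{-1/(2\gamma)}<\infty$. Thus every decay exponent below $\gamma$ is attainable, and $\gamma$ itself is not.

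For $\nu=2$ we find $\gamma=1.569\ldots$. For every $\nu\geqslant2$, the exponent $\gamma$ is strictly larger than that of Fourier sampling in frequency order, and the difference tends to $1-\frac14\log_23$ as $\nu\to\infty$. The gain has an unavoidable price: some Walsh functions of very high sequency must be sampled early.

## Preface

### Overview of the text

Chapter 1 describes the problem and the earlier work. Chapter 2 collects the facts we need about Daubechies wavelets. In chapter 3 we define $\gamma$ and count the large Walsh coefficients of the scaling function. The main results, theorems 4.4 and 4.6, are proven in chapter 4.

# Chapter 1. Introduction

## 1.1 Motivation

In multilevel compressive sensing [2], the sample bound for each sampling level involves the sparsity at every wavelet scale, weighted by a local coherence. Fast decay of these coherences away from the block diagonal means little interference between scales.

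Let $w_n$, $n\in\mathbb Z_+$, be the Paley enumerated Walsh functions. Consider an orthonormal Daubechies basis on $[0,1]$, and let $\Lambda_j$, $j\geqslant j_0$, be its wavelets at scale $j$. We include the scaling functions in $\Lambda_{j_0}$.

**Definition 1.1.** An *ordering* is a bijection $\tau\colon\mathbb N\to\mathbb Z_+$. Its coherences are

$$\mu_\tau(k,j):=\sup\left\{|\langle\rho,w_{\tau(i)}\rangle|^2:\ i>2^k,\ \rho\in\Lambda_j\right\}.$$

The ordering has *decay exponent* $a$ if there is a constant $C$ such that

$$\mu_\tau(k,j)\leqslant C\,2^{-j}\,2^{-2a(k-j)}\qquad\text{for all }k\geqslant j\geqslant j_0. \tag{1.1}$$

Antun [3, thm. 6.3] proved that the Paley and sequency orderings are asymptotically incoherent to Daubechies wavelets. His key estimate [3, lemma 6.2] gives the exponent $\min\{\alpha,1\}$ for a wavelet of Lipschitz regularity $\alpha$. He also argued, and observed numerically, that more regularity does not help. We ask how far this estimate can be improved by changing only the order of the rows.

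## 1.2 Earlier work

For Fourier sampling of a periodic basis, the matrix entries at scale $j$ are, in modulus, samples of $2^{-j/2}|\widehat\psi|$. In frequency order, the analogue of (1.1) therefore holds with the Fourier decay exponent of the wavelet. By Cohen and Conze [4], this exponent is exactly

$$\kappa:=\nu-\tfrac12\log_2P_\nu(\tfrac34),\qquad\text{where}\quad P_\nu(y):=\sum_{k=0}^{\nu-1}\binom{\nu-1+k}{k}y^k. \tag{1.2}$$

It grows like $0.2075\,\nu$.

For Walsh sampling, the recovery guarantees of Adcock, Antun and Hansen [1] and of Thesing and Hansen [16] use the exponent $a=1$, for $\nu\geqslant3$. The latter authors regard the lack of dependence on smoothness as a basic difference from Fourier sampling. They leave open whether particular wavelet orders give faster decay [16, remark 3.3].

A reason to try other orderings comes from Dick [7]. He showed that the Walsh coefficients of a smooth function are controlled by the positions of several leading binary ones of the index, and not only by its size. Reorderings of Hadamard matrices have also been tested experimentally, see for instance [8]. Optimal orderings for Fourier sampling were studied by Jones, Adcock and Hansen [10], with the coherence maximized over all scales.

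## 1.3 New orderings

For every Daubechies wavelet with $\nu\geqslant2$, including all real spectral factors such as symlets, we define an exponent $\gamma$ and prove the following.

- The best exponent of the Paley and sequency orderings is exactly $1$. This includes $\nu=2$, where the wavelet is not Lipschitz (proposition 4.2).
- A convergent series characterizes all decay profiles that an ordering can attain. In particular, (1.1) is attainable if and only if $a<\gamma$ (theorem 4.4 and corollary 4.5).
- We always have $\gamma>\kappa$, and $\gamma=\kappa+1-\frac14\log_23+O(1/\nu)$ (theorem 4.6).

We write $A\lesssim B$ if $A\leqslant CB$, and $A\asymp B$ if $A\lesssim B\lesssim A$. Constants may depend on the wavelet basis and on the decay profile under consideration, but never on the scales.

# Chapter 2. Wavelets

## 2.1 Daubechies filters

Fix $\nu\geqslant2$ and put $d=2\nu-1$. Let $R$ be any real polynomial of degree $\nu-1$ with

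$$R(1)=1,\qquad |R(e^{i\theta})|^2=P_\nu(\sin^2(\theta/2)).$$

Then $R(0)\neq0$, and $R$ has no zeros on the unit circle. Define

$$H(z)=\Big(\frac{1+z}2\Big)^\nu R(z)=\sum_{k=0}^dh_kz^k,\qquad G(z)=\sum_{k=0}^dg_kz^k,\quad g_k=(-1)^kh_{d-k}.$$

The scaling function and the wavelet are continuous, are supported in $[0,d]$, and satisfy

$$\phi(x)=2\sum_kh_k\phi(2x-k),\qquad\psi(x)=2\sum_kg_k\phi(2x-k).$$

The integer translates of $\phi$ are orthonormal [6, ch. 6]. As usual, $f_{j,m}(x)=2^{j/2}f(2^jx-m)$. The identity $H(z)H(1/z)+H(-z)H(-1/z)=1$ shows that $H(z)$ and $H(-z)$ are coprime. Hence so are $R(z)$ and $R(-z)$.

The same identity at $z=i$ gives $P_\nu(\frac12)=2^{\nu-1}$. We have $P_\nu(y)\leqslant(2y)^{\nu-1}P_\nu(\frac12)$ for $y\geqslant\frac12$, and $P_\nu$ is bounded below by its last term. Therefore

$$\frac{3^{\nu-1}}{2\nu}\leqslant P_\nu(\tfrac34)\leqslant3^{\nu-1},\qquad P_\nu(1)\leqslant4^{\nu-1}. \tag{2.1}$$

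Together with $P_3(\frac34)=\frac{53}8<8$, this yields

$$\kappa\geqslant1+\frac{\nu-1}5\quad\text{for }\nu\geqslant2,\qquad\kappa>\frac32\quad\text{for }\nu\geqslant3. \tag{2.2}$$

**Theorem 2.1** ([4], see also [6, sec. 7.1]). *For $\frac34\leqslant y\leqslant1$ we have $P_\nu(y)P_\nu(4y(1-y))\leqslant P_\nu(\frac34)^2$.*

We use this inequality through a weight function. Let $\theta_0=2\pi/3$, and for $\theta\in[0,\pi]$ put

$$\sigma\theta=\pi-\frac\theta2,\qquad r(\theta)=\frac{|R(e^{i\theta})|}{|R(e^{i\theta_0})|},\qquad u(\theta)=\max\{1,r(\sigma\theta)\}.$$

The function $r$ is increasing, $r(\theta_0)=1$, and $\sigma\theta-\theta_0=-\frac12(\theta-\theta_0)$.

**Lemma 2.2.** *For $\theta\in[0,\pi]$,*

$$(ru)(\sigma\theta)\leqslant u(\theta),\qquad(ru)(\theta/2)\leqslant\min\left\{1,\ 2\nu(8/9)^{(\nu-1)/2}\right\},$$

*and $1\leqslant u(\theta)\leqslant\sqrt{2\nu}\,(4/3)^{(\nu-1)/2}$.*

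*Proof.* For $\xi\leqslant\theta_0$, theorem 2.1 with $y=\cos^2(\xi/4)$ gives $(ru)(\xi)=r(\xi)r(\sigma\xi)\leqslant1$. This proves the first inequality when $\sigma\theta\leqslant\theta_0$. When $\sigma\theta>\theta_0$ we have $u(\sigma\theta)=1$, and it follows from the definition of $u$.

Taking $\xi=\theta/2$ gives $(ru)(\theta/2)\leqslant1$. Finally, $(ru)(\theta/2)\leqslant r(\pi/2)r(\pi)$ and $u\leqslant r(\pi)$, and (2.1) bounds these quantities as stated. □

## 2.2 Refinement matrices

Let $\Pi_n$ be the space of real polynomials of degree at most $n$, with the Euclidean inner product of the coefficients. We split a polynomial into even and odd parts as $F(z)=F_{\rm ev}(z^2)+zF_{\rm od}(z^2)$.

For $K\in\{H,R\}$, the maps $F\mapsto(KF)_{\rm ev}$ and $F\mapsto(KF)_{\rm od}$ are invertible on $\Pi_{\deg K-1}$. Indeed, if either image is zero, then $K(z)F(z)=\pm K(-z)F(-z)$. By coprimality $K(-z)$ divides $F(z)$, so $F=0$.

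For $x\in[0,1)$ put $\Phi_x(z)=\sum_{k=0}^{d-1}\phi(x+k)z^k$. The refinement equation reads

$$\Phi_{x/2}=2(H\Phi_x)_{\rm ev},\qquad\Phi_{(x+1)/2}=2(H\Phi_x)_{\rm od}. \tag{2.3}$$

The next two lemmas are known in substance, see [12] and [14] respectively. We include their short proofs.

**Lemma 2.3.** *The functions $\phi(\cdot+k)$, $0\leqslant k<d$, are linearly independent on $[0,1]$.*

*Proof.* Suppose that $f=\sum_kc_k\phi(\cdot+k)$ vanishes on $[0,1]$, and expand $f$ in the functions $\phi_{j,m}$. By orthonormality, every $\phi_{j,m}$ supported in $[0,1]$ has coefficient zero. For large $j$ there is a dyadic interval of length $2^{-j}$ such that all $d$ functions $\phi_{j,m}$ overlapping it are supported in $[0,1]$. Up to normalization, their coefficients arise from $(c_k)$ by $j$ applications of the transposes of the invertible maps in (2.3). Hence $c=0$. □

On $\Pi_{\nu-2}$ define

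$$T_0F=(RF)_{\rm ev},\qquad T_1F=(RF)_{\rm od},\qquad B_\epsilon=2^{-\nu}\big(T_0+(-1)^\epsilon T_1\big),\quad\epsilon\in\{0,1\}.$$

A pair of matrices is *irreducible* if it has no nonzero proper common invariant subspace.

**Lemma 2.4.** *The pair $B_0,B_1$ is irreducible, and $0<|\det B_0|<|\det B_1|$.*

*Proof.* Consider a common invariant subspace of dimension $s\geqslant1$. It is also invariant under $T_0$ and $T_1$. Writing a basis as a column vector $\mathbf F(z)$ of polynomials, we get

$$R(z)\mathbf F(z)=(M_0+zM_1)\mathbf F(z^2), \tag{2.4}$$

where the invertible $s\times s$ matrices $M_\epsilon$ represent the restrictions of $T_\epsilon$.

Let $Z$ be the finite set of common complex zeros of the entries of $\mathbf F$. Comparing orders of vanishing in (2.4) shows that $0\notin Z$. If $\zeta\in Z$, then both square roots of $\zeta$ are zeros of $R\mathbf F$. At most one of them is a zero of $R$, so at least one lies in $Z$. Thus $Z\subseteq\{z^2:z\in Z\}$, and squaring permutes $Z$.

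It follows that $Z$ lies on the unit circle. There $R$ has no zeros, so both square roots of any $\zeta\in Z$ lie in $Z$. This contradicts injectivity unless $Z=\varnothing$.

Now multiply (2.4) by the adjugate of $M_0+zM_1$. The entries of $\mathbf F(z^2)$ have no common zero, so $R$ divides $\det(M_0+zM_1)$. This is a nonzero polynomial of degree at most $s$. Hence $s=\nu-1$, which proves irreducibility.

Applied to the whole space, the argument gives $\det(T_0+zT_1)=cR(z)$ with $c\neq0$. It remains to note that $|R(-1)|^2=P_\nu(1)>1=R(1)^2$. □

## 2.3 Wavelets on the interval

We assume only the following about the orthonormal basis on $[0,1]$, where $j_0\geqslant2$.

**(W1)** Each $\rho\in\Lambda_j$ is the restriction to $[0,1]$ of a linear combination of the $\phi_{j+1,m}$, $m\in\mathbb Z$. It vanishes outside a bounded number of dyadic intervals of length $2^{-j}$.

**(W2)** Each $\Lambda_j$ contains a function $\psi^{(j)}=\pm\psi_{j,m}$ with $0\leqslant m\leqslant2^j-d$.

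Both the periodic basis and the boundary basis of Cohen, Daubechies and Vial [5] have these properties when $2^{j_0}>2\nu$. We let $V_{j+1}$ be the span of $\Lambda_{j_0}\cup\dots\cup\Lambda_j$.

# Chapter 3. Hadamard transform

## 3.1 The Walsh transform of the scaling function

If $n=\sum_{i\geqslant1}n_i2^{i-1}$ and $x=\sum_{i\geqslant1}x_i2^{-i}$ in binary, then $w_n(x)=(-1)^{\sum n_ix_i}$. Splitting the digits gives, as in [3, lemma 6.1],

$$w_{2^Jq+l}\Big(\frac{m+x}{2^J}\Big)=w_l\Big(\frac m{2^J}\Big)w_q(x),\qquad0\leqslant l,m<2^J,\quad x\in[0,1). \tag{3.1}$$

We collect the Walsh coefficients of the pieces of $\phi$ in the polynomials

$$v_q:=\int_0^1\Phi_x\,w_q(x)\,\mathrm dx\in\Pi_{d-1},\qquad q\in\mathbb Z_+.$$

By (2.3) and (3.1),

$$v_{2q+\epsilon}=A_\epsilon v_q,\qquad\text{where }A_\epsilon F:=(HF)_{\rm ev}+(-1)^\epsilon(HF)_{\rm od}.$$

For a binary word $e=(e_1,\dots,e_m)$ of length $|e|=m$, put $A_e=A_{e_1}\cdots A_{e_m}$ and $B_e=B_{e_1}\cdots B_{e_m}$. Then

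$$A_ev_q=v_{q*e},\qquad\text{where }q*e:=2^mq+\sum_{i=1}^me_i2^{i-1}.$$

For $0\leqslant k\leqslant\nu$, let $E_k\subseteq\Pi_{d-1}$ consist of the multiples of $(1-z)^k$.

**Lemma 3.1.** *Each $E_k$ is invariant under $A_0$ and $A_1$. Moreover:*

*(a) For $k<\nu$, the maps $A_0$ and $A_1$ act on the line $E_k/E_{k+1}$ as the scalars $2^{-k}$ and $0$, respectively.*

*(b) $A_\epsilon\big((1-z)^\nu F\big)=(1-z)^\nu B_\epsilon F$ for $F\in\Pi_{\nu-2}$.*

*(c) If $q$ has at least $\nu$ binary ones, then $v_q\in E_\nu$.*

*(d) The $v_q$ with $q\geqslant0$ span $\Pi_{d-1}$, and those with $q\geqslant1$ span $E_1$.*

*Proof.* We have

$$(A_\epsilon F)(z^2)=\sum_{\zeta=\pm z}\frac{1+(-1)^\epsilon\zeta^{-1}}2\,H(\zeta)F(\zeta). \tag{3.2}$$

As $z\to1$, the term with $\zeta=-z$ is $O(|1-z|^\nu)$. In the other term, the factor in front of $F(z)$ tends to $1$ if $\epsilon=0$ and to $0$ if $\epsilon=1$. Since $1-z^2\sim2(1-z)$, this gives the invariance and (a).

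Part (b) follows from $H(z)(1-z)^\nu=2^{-\nu}(1-z^2)^\nu R(z)$.

By (a), each binary one of $q$ raises the guaranteed order of vanishing by one, up to $\nu$. This proves (c), and shows that $v_q\in E_1$ for $q\geqslant1$.

Finally, a vector orthogonal to every $v_q$ is orthogonal to almost every $\Phi_x$, by completeness of the Walsh system. It is therefore zero by lemma 2.3. As $E_1$ has codimension one, (d) follows. □

For a real polynomial $F$ write $|F|(\theta)=|F(e^{i\theta})|$, which is even in $\theta$. Put $\chi_0(\theta)=\cos(\theta/2)$ and $\chi_1(\theta)=\sin(\theta/2)$.

Formula (3.2) holds for $B_\epsilon$ with $2^{-\nu}R$ in place of $H$. The square roots of $e^{i\theta}$ are $e^{i\theta/2}$ and $e^{-i\sigma\theta}$, and $2^{-\nu}|R|=2^{-\kappa}r$. Hence, for $\theta\in[0,\pi]$,

$$\Big|\,2^\kappa|B_\epsilon F|(\theta)-(\chi_\epsilon r|F|)(\sigma\theta)\Big|\leqslant(r|F|)(\theta/2). \tag{3.3}$$

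The parallelogram law also gives

$$4^\kappa\big(|B_0F|^2+|B_1F|^2\big)(\theta)=(r|F|)^2(\sigma\theta)+(r|F|)^2(\theta/2). \tag{3.4}$$

**Lemma 3.2.** *We have $\sum_{|e|=m}\|B_e\|^2\lesssim2^{(1-2\kappa)m}$.*

*Proof.* Let $F$ be a monomial. Induction on $m$, using (3.4) and lemma 2.2, gives

$$\sum_{|e|=m}|B_eF|^2\leqslant(2\cdot4^{-\kappa})^mu^2.$$

Integrate over $[0,\pi]$ and sum over the monomials in $\Pi_{\nu-2}$. □

**Lemma 3.3.** *We have $\|v_q\|\lesssim(1+q)^{-1}$ and $\|v_{2^m}\|\gtrsim2^{-m}$.*

*Proof.* There is a $\lambda\in[\frac14,\frac12)$ with $\|B_e\|\lesssim\lambda^{|e|}$. For $\nu\geqslant3$ this follows from lemma 3.2 and (2.2). For $\nu=2$ the matrices are scalars, namely

$$B_0=\frac{R(1)}4=\frac14,\qquad|B_1|=\frac{|R(-1)|}4=\frac{\sqrt3}4. \tag{3.5}$$

By lemma 3.1, the maps $A_\epsilon$ are block triangular on $E_2$. Their diagonal blocks are $B_\epsilon$ and scalars in $[0,\frac14]$. When a product of $m$ such maps is expanded, each nonzero term contains at most $\nu$ off-diagonal blocks. The product therefore has norm $\lesssim(m+1)^\nu\lambda^m$ on $E_2$.

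On $E_1$ there is one more diagonal block, equal to $\frac12$ or $0$. Thus, for $|e|=m$,

$$\|A_e|_{E_1}\|\lesssim\sum_{l=0}^m2^{-(m-l)}(l+1)^\nu\lambda^l\lesssim2^{-m}.$$

Every $q\geqslant1$ is of the form $1*e$ with $|e|=\lfloor\log_2q\rfloor$, so the upper bound follows.

If $v_1$ belonged to $E_2$, then so would every $v_q$ with $q\geqslant1$, contrary to lemma 3.1(d). Hence $v_1\notin E_2$. Since $v_{2^m}=A_0^mv_1\equiv2^{-m}v_1$ modulo $E_2$, the lower bound follows. □

## 3.2 The critical exponent

The *pressure* of the pair $B_0,B_1$ is

$$\mathcal P(t):=\lim_{m\to\infty}\frac1m\log_2\sum_{|e|=m}\|B_e\|^t,\qquad t\geqslant0.$$

By submultiplicativity, the limit exists and equals the infimum over $m$. The function $\mathcal P$ is convex by Hölder's inequality. It is finite and continuous because the matrices are invertible. By lemma 3.2 the norms $\|B_e\|$ decay exponentially in $|e|$, so $\mathcal P$ is strictly decreasing, and

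$$\mathcal P(0)=1,\qquad\mathcal P(2)\leqslant1-2\kappa<0. \tag{3.6}$$

**Definition 3.4.** Let $p\in(0,2)$ be the unique zero of $\mathcal P$. The *critical exponent* is $\gamma:=1/p$.

We need two results on matrix products.

**Theorem 3.5** ([9, prop. 1.2]). *Let $B_0,B_1$ be an irreducible pair of invertible real matrices with pressure $\mathcal P$, and let $t>0$. There is an ergodic shift-invariant probability measure $\mathfrak m$ on $\{0,1\}^{\mathbb N}$ whose values on cylinders satisfy $\mathfrak m[e]\asymp2^{-|e|\mathcal P(t)}\|B_e\|^t$.*

**Theorem 3.6** ([15, thm. 2]). *If every element of a closed irreducible semigroup of real matrices has spectral radius one, then its nonsingular elements are orthogonal in a common basis.*

From now on $\mathfrak m$ denotes the measure for $t=p$, so that $\mathfrak m[e]\asymp\|B_e\|^p$. The idea of combining these two theorems to exclude an affine pressure was used by Nielsen [13], for other matrices arising from wavelet packets.

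**Lemma 3.7.** *We have $\mathcal P(p/2)<\frac12$.*

*Proof.* Suppose not. Then $\sum_{|e|=m}\|B_e\|^{p/2}\geqslant2^{m/2}$ for every $m$, so

$$\sum_{|e|=m}\big(2^{-m}\,\mathfrak m[e]\big)^{1/2}\gtrsim1. \tag{3.7}$$

Let $\mathfrak u$ be the uniform Bernoulli measure. If $\mathfrak m$ and $\mathfrak u$ were mutually singular, there would be unions $X$ of cylinders of a common length with $\mathfrak m(X)$ and $\mathfrak u(X^c)$ arbitrarily small. Cauchy–Schwarz on $X$ and on $X^c$ would then contradict (3.7). Distinct ergodic measures are mutually singular, so $\mathfrak m=\mathfrak u$.

Consequently $\|B_e\|\asymp2^{-\gamma|e|}$. Every product of the matrices $2^\gamma B_0$ and $2^\gamma B_1$ thus has spectral radius one, and so does every limit of such products. Theorem 3.6 gives $|\det B_0|=|\det B_1|$, contrary to lemma 2.4. □

**Lemma 3.8.** *Let $\mathcal N(t)$ be the number of $q\in\mathbb Z_+$ with $\|v_q\|^p\geqslant t$. There are $t_*>0$ and $0<\beta<1$ such that*

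*(a) $\mathcal N(t)\lesssim1/t$ for all $t>0$;*

*(b) $\mathcal N(t)\gtrsim1/t$ for $0<t\leqslant t_*$;*

*(c) $\sum_{|e|=m}\|A_e\|^{p/2}\lesssim\beta^m2^{m/2}$ for all $m\geqslant0$.*

*Proof.* We first count words. Since the $B_\epsilon$ are invertible, there is a $c>0$ with $\mathfrak m[e\epsilon]\geqslant c\,\mathfrak m[e]$ for all $e$ and $\epsilon$. For $0<t\leqslant1$, the words with $\mathfrak m[e]\geqslant t$ form a finite subtree of the binary tree, with $W\geqslant1$ vertices. It has $W+1$ children outside itself. Their cylinders partition $\{0,1\}^{\mathbb N}$ and have measures in $[ct,t)$. Hence $W\asymp1/t$, and

$$\#\{e:\|B_e\|^p\geqslant t\}\quad\text{is }\lesssim1/t\text{ for all }t>0,\text{ and }\gtrsim1/t\text{ for small }t. \tag{3.8}$$

(a) Let $\mathcal F$ be the set of integers with at most $\nu$ binary ones. It has at most $(m+1)^\nu$ elements below $2^m$. By lemma 3.3,

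$$\sum_{q\in\mathcal F}\|v_q\|^s<\infty\qquad\text{for every }s>0. \tag{3.9}$$

Every integer outside $\mathcal F$ has the form $q*e$, where $q$ has exactly $\nu$ ones. For such $q$, lemma 3.1(b) and (c) give

$$\|v_{q*e}\|\lesssim\|B_e\|\,\|v_q\|. \tag{3.10}$$

By (3.8) and (3.10), $\mathcal N(t)\lesssim t^{-1}\sum_{q\in\mathcal F}\|v_q\|^p\lesssim t^{-1}$.

(b) Choose $q_1,\dots,q_{d-1}\geqslant1$ such that the $v_{q_i}$ form a basis of $E_1$. Since $E_\nu\subseteq E_1$, we have $\|B_e\|\lesssim\max_i\|v_{q_i*e}\|$. Each map $e\mapsto q_i*e$ is injective, so (b) follows from (3.8).

(c) Adding $q_0=0$ gives a basis of $\Pi_{d-1}$, so $\|A_e\|\lesssim\max_{0\leqslant i<d}\|v_{q_i*e}\|$. Choose $m_0$ with all $q_i<2^{m_0}$. By (3.9) and (3.10),

$$\sum_{|e|=m}\|A_e\|^{p/2}\lesssim\sum_{q<2^{m+m_0}}\|v_q\|^{p/2}\lesssim\sum_{|e|\leqslant m+m_0}\|B_e\|^{p/2}.$$

Now apply lemma 3.7. □

# Chapter 4. Coherence between reordered Hadamard matrices and wavelets

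## 4.1 Sharp coherence estimates

We first transfer the estimates on $v_q$ to the wavelet basis.

**Lemma 4.1.** *Let $j\geqslant j_0$ and $q\geqslant0$, and let $n$ range over the $2^{j+1}$ integers with $\lfloor n/2^{j+1}\rfloor=q$. Then*

*(a) $|\langle\rho,w_n\rangle|^2\lesssim2^{-j}\|v_q\|^2$ for every $\rho\in\Lambda_j$ and every such $n$;*

*(b) $\sum_n|\langle f,w_n\rangle|^2\lesssim\|v_q\|^2\|f\|_2^2$ for every $f\in V_{j+1}$;*

*(c) $|\langle\psi^{(j)},w_n\rangle|^2\geqslant c\,2^{-j}\|v_q\|^2$ for at least $c\,2^j$ such $n$, where $c>0$ is independent of $j$ and $q$.*

*Proof.* Put $J=j+1$ and $I_m=2^{-J}[m,m+1)$. For $f\in V_J$ there are $F_m\in\Pi_{d-1}$ with

$$2^{-J/2}f\big(2^{-J}(m+x)\big)=\langle F_m,\Phi_x\rangle,\qquad x\in[0,1).$$

Lemma 2.3 gives $\|F_m\|\asymp\|f\|_{L^2(I_m)}$. By (3.1),

$$\langle f,w_{2^Jq+l}\rangle=2^{-J/2}\sum_{m=0}^{2^J-1}w_l(m/2^J)\,\langle F_m,v_q\rangle.$$

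For $f=\rho\in\Lambda_j$, only a bounded number of the $F_m$ are nonzero, which proves (a). Orthogonality of the Hadamard matrix gives

$$\sum_n|\langle f,w_n\rangle|^2=\sum_m|\langle F_m,v_q\rangle|^2,$$

which proves (b).

For $f=\psi^{(j)}$, the numbers $\langle F_m,v_q\rangle$ are the coefficients of $\pm\sqrt2\,Gv_q$, padded with zeros. Multiplication by $G$ is injective on $\Pi_{d-1}$, so the last sum is $\gtrsim\|v_q\|^2$. The sum over $n$ has $2^{j+1}$ terms, each $\lesssim2^{-j}\|v_q\|^2$ by (a). A fixed proportion of them must therefore be $\gtrsim2^{-j}\|v_q\|^2$. □

**Proposition 4.2.** *Let $k\geqslant j\geqslant j_0$.*

*(a) For the Paley and sequency orderings, $\mu_\tau(k,j)\asymp2^{-j}2^{-2(k-j)}$.*

*(b) For every ordering $\tau$, at least $2^k$ indices $i>2^k$ satisfy*

$$|\langle\psi^{(j)},w_{\tau(i)}\rangle|^2\gtrsim2^{-j}2^{-2\gamma(k-j)}.$$

*The constant does not depend on $\tau$.*

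*Proof.* (a) In both orderings the first $2^k$ rows are the $w_n$ with $n<2^k$ [3, lemma 4.6]. The upper bound follows from lemmas 3.3 and 4.1(a). For the lower bound, use lemmas 3.3 and 4.1(c) with $q=2^{k-j}$.

(b) Take $t=c'2^{j-k}$ with a small constant $c'$. By lemma 3.8(b), we may arrange that $c\,2^j\mathcal N(t)\geqslant2^{k+1}$. Lemma 4.1(c) then gives $2^{k+1}$ Walsh functions with $|\langle\psi^{(j)},w_n\rangle|^2\geqslant c\,2^{-j}t^{2\gamma}$. At most $2^k$ of them are among the first $2^k$ rows. □

Taking $j=k$ in (b) shows that no ordering improves the rate $2^{-k}$ for the coherence over all scales, obtained in the proof of [3, thm. 6.3]. There is room for improvement only away from the diagonal.

Proposition 4.2(b) treats one scale at a time. An ordering must serve all scales together, and the next lemma shows that different scales need mostly different rows. Put

$$D_j(t):=\left\{n\in\mathbb Z_+:\|v_{\lfloor n/2^{j+1}\rfloor}\|^p\geqslant t\right\},\qquad\text{so that}\quad|D_j(t)|=2^{j+1}\mathcal N(t).$$

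**Lemma 4.3.** *For $j,m\geqslant0$ and $s,t>0$,*

$$|D_j(s)\cap D_{j+m}(t)|\lesssim\beta^m\Big(\frac{2^j}s\Big)^{1/2}\Big(\frac{2^{j+m}}t\Big)^{1/2}.$$

*Proof.* Let $n$ lie in the intersection and put $q=\lfloor n/2^{j+m+1}\rfloor$. Then $\lfloor n/2^{j+1}\rfloor=q*e$ for a word $e$ of length $m$. We have both $\|v_q\|^p\geqslant t$ and $\|A_e\|^p\|v_q\|^p\geqslant s$. Taking the geometric mean gives

$$\|v_q\|^p\geqslant\sqrt{st}\,\|A_e\|^{-p/2}.$$

Each pair $(q,e)$ corresponds to $2^{j+1}$ integers $n$. By lemma 3.8(a), the size of the intersection is

$$\lesssim\frac{2^j}{\sqrt{st}}\sum_{|e|=m}\|A_e\|^{p/2},$$

and lemma 3.8(c) completes the proof. □

**Theorem 4.4.** *Consider a Daubechies basis on $[0,1]$ with $\nu\geqslant2$ satisfying (W1) and (W2), and let $\gamma$ be its critical exponent. For any sequence $(\omega_i)_{i\geqslant0}$ of positive numbers, the following are equivalent.*

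*(i) There are an ordering $\tau$ and a constant $C$ such that*

$$\mu_\tau(k,j)\leqslant C\,2^{-j}\omega_{k-j}\qquad\text{for all }k\geqslant j\geqslant j_0.$$

*(ii)* $\displaystyle\sum_{i=0}^\infty2^{-i}\,\omega_i^{-1/(2\gamma)}<\infty.$

*Proof.* Put $t_i=\omega_i^{1/(2\gamma)}$ and $\lambda_i=2^{-i}/t_i$.

Assume (ii). For a constant $K$ and $k\geqslant2$, define

$$\Omega_k=\bigcup_{j=2}^kD_j(Kt_{k-j}). \tag{4.1}$$

By lemma 3.8(a), $|\Omega_k|\lesssim K^{-1}2^k\sum_i\lambda_i$. Fix $K$ so large that $|\Omega_k|\leqslant2^{k-2}$ for all $k$.

We build $\tau$ in stages $k=2,3,\dots$. At stage $k$ we list the elements of $\Omega_k$ not yet listed, and then the smallest integer not yet listed. Every integer is eventually listed. After stage $k$, the list has at most $\sum_{l=2}^k(2^{l-2}+1)<2^k$ elements.

Thus $\Omega_k$ lies among the first $2^k$ rows. Every later row $n$ satisfies $\|v_{\lfloor n/2^{j+1}\rfloor}\|^p<Kt_{k-j}$ for $j_0\leqslant j\leqslant k$, and lemma 4.1(a) gives (i).

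Conversely, assume (i). Let $c$ be the constant of lemma 4.1(c), and fix $K$ with $cK^{2\gamma}>C$. Put $I=\{i:Kt_i\leqslant t_*\}$. For $i\notin I$ we have $\lambda_i\leqslant2^{-i}K/t_*$, and these terms are summable. It therefore suffices to bound

$$S_k:=\sum_{i\in I,\ i\leqslant k-j_0}\lambda_i$$

independently of $k$.

Fix $k$, and let $j$ range over the scales $j_0\leqslant j\leqslant k$ with $k-j\in I$. Let $D_j'$ consist of those $n\in D_j(Kt_{k-j})$ which satisfy the inequality in lemma 4.1(c). For these $n$,

$$|\langle\psi^{(j)},w_n\rangle|^2\geqslant cK^{2\gamma}2^{-j}\omega_{k-j}>C\,2^{-j}\omega_{k-j}.$$

By (i), every $D_j'$ lies among the first $2^k$ rows. Moreover, $|D_j'|\gtrsim2^k\lambda_{k-j}$ by lemmas 3.8(b) and 4.1(c).

Apply Cauchy–Schwarz to $\sum_j\mathbf 1_{D_j'}$, which is supported on at most $2^k$ points, and then use lemma 4.3:

$$\begin{aligned}(2^kS_k)^2\lesssim\Big(\sum_j|D_j'|\Big)^2&\leqslant2^k\sum_{j,j'}|D_j'\cap D_{j'}'|\\&\lesssim4^k\sum_{j,j'}\beta^{|j-j'|}\sqrt{\lambda_{k-j}\lambda_{k-j'}}\ \lesssim\ 4^kS_k.\end{aligned}$$

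The last step uses $2\sqrt{xy}\leqslant x+y$ and $\beta<1$. Hence $S_k\lesssim1$, which proves (ii). □

**Corollary 4.5.** *An ordering with decay exponent $a$ exists if and only if $a<\gamma$. At the endpoint, the estimate*

$$\mu_\tau(k,j)\lesssim2^{-j}\,2^{-2\gamma(k-j)}\,(1+k-j)^s,\qquad k\geqslant j\geqslant j_0,$$

*is attainable if and only if $s>2\gamma$.*

*Proof.* The series in theorem 4.4 become $\sum_i2^{-(1-a/\gamma)i}$ and $\sum_i(1+i)^{-s/(2\gamma)}$. □

The failure at the endpoint comes from the competition between scales. For one fixed $j$, the same construction with $\Omega_k=D_j(K2^{j-k})$ attains the lower bound of proposition 4.2(b), up to a constant, for all $k\geqslant j$.

## 4.2 The size of the critical exponent

It remains to compute $\gamma$. For large $\nu$, the Fourier regularity of $\phi$ is known to be governed by the frequency $\theta_0=2\pi/3$ [4, 11]. We show that this frequency also governs every product $B_e$.

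**Theorem 4.6.** *Let $\gamma$ be the critical exponent of a Daubechies wavelet with $\nu\geqslant2$ vanishing moments, and let $\kappa$ be its Fourier exponent (1.2).*

*(a) We have $\gamma>\kappa$.*

*(b) For $\nu=2$, the number $p=1/\gamma$ solves $4^p=1+3^{p/2}$. Thus $\gamma=1.569\ldots$, while $\kappa=1.339\ldots$.*

*(c) As $\nu\to\infty$, uniformly over the real spectral factors $R$,*

$$\gamma=\kappa+1-\tfrac14\log_23+O(1/\nu).$$

*Proof.* (a) By convexity and lemma 3.7,

$$\frac{\mathcal P(2)-\mathcal P(p)}{2-p}\geqslant\frac{\mathcal P(p)-\mathcal P(p/2)}{p/2}>-\frac1p.$$

Hence $\mathcal P(2)>1-2\gamma$. Comparison with (3.6) gives $\gamma>\kappa$.

(b) By (3.5), $\mathcal P(t)=\log_2\big(4^{-t}+(\sqrt3/4)^t\big)$.

(c) All constants in this part are absolute. Put

$$b_0=\chi_0(\theta_0)=\frac12,\qquad b_1=\chi_1(\theta_0)=\frac{\sqrt3}2,\qquad\widetilde B_\epsilon=\frac{2^\kappa}{b_\epsilon}B_\epsilon.$$

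We show that all products of the $\widetilde B_\epsilon$ have an exponential growth rate close to zero.

*Step 1: one matrix.* Let $u_*(\theta)=u(\theta)\exp|\theta-\theta_0|$. Then $u_*(\theta_0)=1$ and $1\leqslant u_*\leqslant9u$. The function $\chi_\epsilon$ has Lipschitz constant $\frac12$, and $b_\epsilon\geqslant\frac12$, so $\chi_\epsilon(\xi)\leqslant b_\epsilon\exp|\xi-\theta_0|$. Since $\sigma$ halves the distance to $\theta_0$, lemma 2.2 gives

$$(\chi_\epsilon ru_*)(\sigma\theta)\leqslant b_\epsilon u_*(\theta),\qquad(ru_*)(\theta/2)\leqslant b_\epsilon\delta,\qquad\text{where }\delta:=36\nu(8/9)^{(\nu-1)/2}.$$

For $F\in\Pi_{\nu-2}$ define

$$\|F\|_*=\max_{[0,\pi]}\frac{|F|}{u_*},\qquad\ell(F)=|F|(\theta_0)\leqslant\|F\|_*.$$

From (3.3) and $\sigma\theta_0=\theta_0$ we obtain

$$\frac{|\widetilde B_\epsilon F|}{u_*}(\theta)\leqslant\frac{|F|}{u_*}(\sigma\theta)+\delta\|F\|_*,\qquad\ell(\widetilde B_\epsilon F)\geqslant\ell(F)-\delta\|F\|_*. \tag{4.2}$$

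In particular, $\|\widetilde B_\epsilon\|_*\leqslant1+\delta$ in the induced operator norm.

*Step 2: products of $\nu$ matrices.* Take $\nu$ so large that $(1+\delta)^\nu\leqslant2$, and let $|e|=\nu$. Iterating (4.2) gives

$$\frac{|\widetilde B_eF|}{u_*}(\theta)\leqslant|F|(\sigma^\nu\theta)+2\nu\delta\|F\|_*,\qquad\ell(\widetilde B_eF)\geqslant\ell(F)-2\nu\delta\|F\|_*.$$

We have $|\sigma^\nu\theta-\theta_0|\leqslant\pi2^{-\nu}$ and $\deg F<\nu$. Bernstein's inequality therefore yields

$$|F|(\sigma^\nu\theta)\leqslant\ell(F)+\nu\pi2^{-\nu}(\max u_*)\|F\|_*.$$

Set $\eta=2\nu\delta+\nu\pi2^{-\nu}\max u_*$. Lemma 2.2 and $\sqrt{8/9}<0.95$ show that $\eta=O(0.95^\nu)$. We have proven

$$\|\widetilde B_eF\|_*\leqslant\ell(F)+\eta\|F\|_*,\qquad\ell(\widetilde B_eF)\geqslant\ell(F)-\eta\|F\|_*. \tag{4.3}$$

*Step 3: long products.* Take $\nu$ so large that $\eta\leqslant\frac16$. If $\|F\|_*\leqslant2\ell(F)$, then (4.3) gives

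$$\ell(\widetilde B_eF)\geqslant(1-2\eta)\ell(F),\qquad\|\widetilde B_eF\|_*\leqslant\tfrac43\ell(F)\leqslant2\ell(\widetilde B_eF).$$

The condition $\|F\|_*\leqslant2\ell(F)$ is thus preserved. It holds for $F=1$, where $\|F\|_*=\ell(F)=1$. Hence every word whose length $m$ is a multiple of $\nu$ satisfies

$$(1-2\eta)^{m/\nu}\leqslant\|\widetilde B_e\|_*\leqslant(1+\eta)^m.$$

The pressure does not depend on the choice of norm. Since $B_e=2^{-\kappa m}b_{e_1}\cdots b_{e_m}\widetilde B_e$, it follows that

$$\mathcal P(t)=-\kappa t+\log_2(b_0^t+b_1^t)+O(t\eta).$$

Put $t=p$ and divide by $p$. Taylor expansion gives

$$\kappa=\frac1p\log_2(b_0^p+b_1^p)+O(\eta)=\gamma+\tfrac12\log_2(b_0b_1)+O(p+\eta).$$

Here $\frac12\log_2(b_0b_1)=\frac14\log_23-1$, and $p<1/\kappa=O(1/\nu)$ by (a) and (2.2). □

## 4.3 Consequences and limitations

The uniform recovery conditions of [1] involve a sum of local coherences weighted by the local sparsities $s_j$. They also involve the balancing property, which measures the energy lost by truncating the rows. The new orderings improve both quantities.

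**Corollary 4.7.** *Let $1\leqslant a<\gamma$, and let $\tau$ be the ordering built from (4.1) with $\omega_i=2^{-2ai}$. For $k\geqslant j_0$ and any $s_j\geqslant0$,*

$$2^k\sum_j\mu_\tau(k,j)\,s_j\lesssim\sum_{j\leqslant k}2^{-(2a-1)(k-j)}s_j+\sum_{j>k}2^{-(j-k)}s_j. \tag{4.4}$$

*Moreover, for $k\geqslant j\geqslant j_0$,*

$$\sup_{f\in V_{j+1},\ \|f\|_2=1}\ \sum_{i>2^k}|\langle f,w_{\tau(i)}\rangle|^2\lesssim2^{-(2a-1)(k-j)}. \tag{4.5}$$

*For every ordering, the left side of (4.5) is $\gtrsim2^{-(2\gamma-1)(k-j)}$.*

*Proof.* For (4.4), use theorem 4.4 when $j\leqslant k$. When $j>k$, use the bound $\mu_\tau(k,j)\lesssim2^{-j}$, which holds for every ordering by lemma 4.1(a).

For (4.5), put $t=K2^{-a(k-j)/\gamma}$. By lemmas 4.1(b) and 3.8(a), the left side is

$$\lesssim\sum_{\|v_q\|^p<t}\|v_q\|^2\leqslant\sum_{l\geqslant0}(2^{-l}t)^{2\gamma}\,\mathcal N(2^{-l-1}t)\lesssim t^{2\gamma-1}\lesssim2^{-(2a-1)(k-j)}.$$

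The lower bound follows from proposition 4.2(b). □

For the sequency ordering, the first sum in (4.4) has the weights $2^{-(k-j)}$, and proposition 4.2(a) shows that they cannot be reduced. After reordering, one may take $a>\kappa$.

**Remark 4.8.** One ordering works for all Daubechies wavelets and all subcritical exponents at once. The construction (4.1) depends only on $R$ and $a$, and there are countably many pairs $(R,a)$ with rational $a<\gamma$. Call the corresponding orderings $\tau_1,\tau_2,\dots$, and sort the integers $n$ by $\min_s2^s\tau_s^{-1}(n)$.

At most $\sum_s2^{-s}T=T$ integers have a key of at most $T$. The new position of $n$ is therefore at most $2^s\tau_s^{-1}(n)$ for every $s$. Together with the bound $\mu_\tau(k,j)\lesssim2^{-j}$, this shows that only the constants in (1.1) change.

**Remark 4.9.** Exponents above $1$ require fine sampling patterns. Lemmas 3.3 and 4.1(c) give, for each $m$, an index $n\geqslant2^m$ with $|\langle\psi^{(j_0)},w_n\rangle|\gtrsim2^{-m}$. If (1.1) holds, this row must be among the first $2^k$ whenever $m\leqslant ak-O(1)$. The first $N$ rows must thus include a Walsh function of sequency $\gtrsim N^a$.

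If a device can only produce the $w_n$ with $n<2^L$, one may delete the other rows from the ordering. The estimate (1.1) remains valid for the rows that are left, since they only move forward.

Our results are one-dimensional, and we do not control how the constants depend on $\nu$. The improvement concerns the coherence below the block diagonal. We claim none above it, and none for the relative sparsities that enter the nonuniform theory of [2]. The comparison with Fourier sampling refers to its usual frequency order.

## 4.4 Summary

The decay exponent $1$ found by Antun is exact for the Paley and sequency orderings, for every $\nu\geqslant2$. Other orderings of the same Walsh functions do benefit from the regularity of the wavelet. They reach every exponent below $\gamma$, where $\gamma$ is strictly larger than the Fourier decay exponent. No ordering reaches $\gamma$ at all scales, and the series in theorem 4.4 determines exactly how close one can come.
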